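# Marginal Model Averaging and Minimax Rates for Instrumental Variable Regression with a Monotone First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Instrument model averaging replaces the regression of an exposure on $d$ instruments by a weighted sum of one-instrument regressions, and so discards all interactions. We ask whether any method can do better in the worst case. The causal effect is constant and the exposure is bounded. The first stage is monotone in each instrument, depends on at most $s$ of them and has variance at least $v\le 1/20$. It need not be smooth or additive.

For independent instruments with unknown distributions, we bound the error of a tuning-free average of marginal rank regressions and prove a lower bound for all estimators. The bounds agree, up to constant factors in the error and in the sample size $n$, when $s/v$ is at least a power of $n$ and $s\ge C\log^2(n/v)$. In this range, with $v$ fixed and $s=d$, the minimax error vanishes if and only if $d=o(n\log^2 n)$ when the directions of monotonicity are known. The condition becomes $d=o(n^{2/3}\log^{4/3}n)$ when they are unknown.

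For Gaussian instruments whose correlation matrix is known and has eigenvalues bounded below, we find the minimax rate up to logarithmic factors, provided the effective number of instruments exceeds $C\log^2(n/v)$.

**Keywords:** Instrumental variable, Minimax rate, Model averaging, Monotonicity, Rank score, Weak instruments.

## 1 Introduction

The precision of an instrumental variable (IV) analysis depends on how the instruments are combined. With homoskedastic errors, the best combination is the conditional mean $m(\mathbb Z)=E(X\mid\mathbb Z)$ of the exposure given all the instruments (Chamberlain, 1987). With many instruments this function is out of reach. Even for monotone $m$, the squared estimation error decays only like $n^{-1/d}$ (Han et al., 2019; see also Biau, 2026).

The theory of many weak instruments usually avoids this difficulty by restricting the form of $m$. For a linear first stage, consistent estimation is possible when the concentration parameter grows faster than $\sqrt d$ (Chao and Swanson, 2005), and this condition is necessary (Mikusheva and Sun, 2022). Belloni et al. (2012) assume approximate sparsity in a known dictionary. Chen et al. (2020) allow an arbitrary learner but assume that its limit is a strong instrument.

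Chen, Jiang and Li (2023), following the forecasting method of Li et al. (2015), proposed nonparametric instrument model averaging (NIMA). They leave $m$ unrestricted, fit each marginal regression $m_k(Z_k)=E(X\mid Z_k)$, and average the fits. Their theory assumes that these regressions carry enough signal. This leaves two questions open. When is that assumption guaranteed, and how much could be gained by a method that also learns the interactions?

We answer both questions for independent instruments that each move the mean exposure in one direction. This property follows from the vector monotonicity assumption used to interpret analyses with several instruments (Mogstad et al., 2021; Goff, 2024). An average of marginal models then attains the minimax rate for the causal effect, in the high-dimensional range given in Corollary 1. The rate describes the joint effect of the number of instruments, their sparsity, their strength and knowledge of their directions. It can be polynomially slower than Chamberlain's bound suggests. For correlated Gaussian instruments we obtain corresponding bounds with logarithmic gaps. To our knowledge these are the first minimax results for IV regression over such classes.

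Several ideas come from the analysis of Boolean functions. Our bound on marginal strength adapts the influence inequalities of Kahn et al. (1988), Bourgain et al. (1992) and Talagrand (1994), and especially their entropy form due to Keller (2011). The alternative between one strong coordinate and a strong unweighted sum appears in work on weak learning (O'Donnell and Wimmer, 2013). Our least favorable first stage is a continuous relative of the random monotone functions of Talagrand (1996) and Blum et al. (1998).

In distribution testing, Rubinfeld and Servedio (2009) and Lee et al. (2026) found the sample sizes $d$ and $d^{3/2}$, up to logarithms, for testing uniformity under known and unknown directions. The same exponents appear in our dense independent case. We determine the logarithms and the whole estimation rate, and we also treat sparsity, unknown instrument distributions and correlation.

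## 2 Methods

We observe $n\ge6$ independent copies of $(\mathbb Z,X,Y)$, where $\mathbb Z=(Z_1,\ldots,Z_d)^\top$ and

$$Y=\alpha+X\beta+\epsilon,\qquad E(X\mid\mathbb Z)=m(\mathbb Z). \tag{1}$$

The error $\epsilon$ may depend on $X$ in any way. We use the following conditions.

(C1) $0\le X\le1$, $E(\epsilon\mid\mathbb Z)=0$, $E(\epsilon^2\mid\mathbb Z)\le\sigma^2$ and $|\beta|\le\sigma$.

(C2) For each $k$, the function $m:\mathbb R^d\to[0,1]$ is either nondecreasing in $z_k$ everywhere or nonincreasing in $z_k$ everywhere. Moreover $\operatorname{Var}m(\mathbb Z)\ge v>0$.

(C2+) Condition (C2) holds and $m$ is nondecreasing in every coordinate.

Condition (C2+) describes known directions, since instruments can be recoded. The bound on $\beta$ only makes the error finite when the data are uninformative.

The *minimax error* over a class of distributions is the infimum of all $r$ for which some estimator satisfies $P(|\tilde\beta-\beta|\le r)\ge0.95$ throughout the class. We write $r^*$ for this error under (C2) and $r_+^*$ under (C2+). Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

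### 2.1 Marginal Instrument Models: Strength

We begin with independent instruments.

(C3) $Z_1,\ldots,Z_d$ are independent, and $m$ depends on at most $s$ of them, where $1\le s\le d$.

The distributions of the instruments are unknown and may be discrete or continuous. The relevant instruments are also unknown. Put

$$L=\log(es/v),\qquad \Lambda=\frac{nv^2L^2}{s}.$$

**Proposition 1** *Under (C2) and (C3), $\sum_k\operatorname{Var}m_k(Z_k)\ge cv^2L^2/s$.*

Under independence, the asymptotic variance in Theorem 3 of Chen, Jiang and Li (2023) equals the error variance divided by this sum. Monotonicity therefore guarantees that the marginal models are relevant. Proposition 1 is essentially a restatement of known influence inequalities. What remains is to recover this strength from a sample, and to show that no method can guarantee more.

### 2.2 Instrument Model Averaging: Independent IV

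Split the sample into three parts of size $N=\lfloor n/3\rfloor$. Sample splitting for IV estimation goes back to Angrist and Krueger (1995). Within each part, let $R_{ki}$ be the rank of observation $i$ on instrument $k$, with ties broken independently at random.

Write $H_j=\sum_{l=1}^j1/l$ and $H_0=0$, and define

$$\psi(r)=H_{r-1}-H_{N-r},\qquad \hat a_k=\frac1N\sum_i\psi(R_{ki})X_i,\qquad \hat c_k=\frac1N\sum_i\psi(R_{ki})Y_i .$$

Up to a factor common to all $k$, $\hat a_k$ is the slope of the marginal regression of $X$ on the $k$th score. A superscript will indicate the part of the sample used.

From the first part, form the candidate weights

$$\mathbf w_0=(1,\ldots,1)^\top,\qquad \mathbf w_1=\hat{\mathbf a}^{(1)},\qquad \mathbf w_j=\Big(\hat a_k^{(1)}\,1\{N(\hat a_k^{(1)})^2>2^j\}\Big)_{k\le d}\quad(j\ge2).$$

Discard zero vectors, which leaves $O(\log n)$ candidates, and set $\boldsymbol\omega_j=\mathbf w_j/\|\mathbf w_j\|_2$. The second part selects the weights and the third gives the estimate:

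$$\hat j=\arg\max_j\big\{\sqrt N\,\boldsymbol\omega_j^\top\hat{\mathbf a}^{(2)}-j\big\},\qquad \hat\beta=\frac{\boldsymbol\omega_{\hat j}^\top\hat{\mathbf c}^{(3)}}{\boldsymbol\omega_{\hat j}^\top\hat{\mathbf a}^{(3)}}. \tag{2}$$

We set $\hat\beta=0$ if the denominator vanishes, and truncate it to $[-\sigma,\sigma]$. Apart from this truncation, the procedure uses no knowledge of $s$, $v$, $\sigma$, the directions or the instrument distributions. It takes $O(nd\log n)$ operations.

The rates are governed by the increasing functions

$$\mathcal I(x)=x\min\Big\{1,\frac sd\big(e^{x/s}-1\big)\Big\},\qquad \mathcal I_+(x)=x\min\Big\{1,\frac sd\,e^{x/s}\Big\}.$$

**Theorem 1** *Under (C1) to (C3), with probability at least $0.95$,*

$$|\hat\beta-\beta|\le\frac{C\sigma}{\sqrt{1+\mathcal I(c\Lambda)}}.$$

*Under (C2+), the same estimator satisfies this bound with $\mathcal I_+$ in place of $\mathcal I$.*

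Here $\Lambda$ is the concentration parameter that monotonicity guarantees to the marginal models. The second factor in $\mathcal I$ is the price of learning the weights. The next theorem applies to every estimator, whatever first stage it fits.

**Theorem 2** *Let $\ell=\log(n/v)$. If $v\le1/20$ and $s\ge C\ell^2$, then over the class (C1) to (C3),*

$$r^*\ge\frac{c\sigma}{\sqrt{1+\mathcal I(Cnv^2\ell^2/s)}},\qquad r_+^*\ge\frac{c\sigma}{\sqrt{1+\mathcal I_+(Cnv^2\ell^2/s)}}.$$

*These bounds remain valid when the instruments are known to be uniform on $\{-1,1\}^d$, $X$ is binary and $\epsilon$ is independent of $\mathbb Z$.*

If $s/v\ge n^\gamma$, then $\ell\le(1+1/\gamma)L$. The two theorems therefore give our main result.

**Corollary 1** *Fix $\gamma>0$. Under the conditions of Theorem 2, if $s/v\ge n^\gamma$, then*

$$\frac{c\sigma}{\sqrt{1+\mathcal I(C_\gamma\Lambda)}}\le r^*\le\frac{C\sigma}{\sqrt{1+\mathcal I(c\Lambda)}},$$

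*where $C_\gamma$ depends only on $\gamma$. The same holds for $r_+^*$ with $\mathcal I_+$. The estimator (2) attains both upper bounds.*

Since $\Lambda$ is proportional to $n$, the bounds agree up to constant factors in the error and the sample size. An oracle that knew $m$ would have concentration parameter at least $nv$. Corollary 1 shows that, in the worst case, the part of this strength beyond $\Lambda$ cannot be used. When $s/v$ is smaller than every power of $n$, we leave open the gap between $L$ and $\ell$.

### 2.3 Instrument Model Averaging: Correlated IV

We now replace (C3) by the following condition and assume no sparsity.

(C3') $\mathbb Z\sim N(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is a known correlation matrix with smallest eigenvalue at least $\lambda_0>0$.

Correlations may have either sign, and the largest eigenvalue is unrestricted. Gaussian copulas with known, continuous and strictly increasing marginal distribution functions reduce to this case. Define

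$$\mathbf p=\arg\min\Big\{\mathbf w^\top\boldsymbol\Sigma\mathbf w:\ w_k\ge0,\ \sum_kw_k=1\Big\},\qquad d_*=\frac1{\mathbf p^\top\boldsymbol\Sigma\mathbf p}.$$

With known directions, use the instrument $\mathbf p^\top\mathbb Z$. With unknown directions, use $\tilde{\mathbf a}^\top\boldsymbol\Sigma^{-1}\mathbb Z$, where $\tilde{\mathbf a}=N^{-1}\sum_i\mathbb Z_iX_i$ estimates the marginal slopes from the first part. In either case, let $\hat\beta$ be the IV estimate with an intercept from the third part, truncated as before. Write

$$Q_+(x)=\min\Big\{1,\frac{\sqrt{d_*/n}}{x}\Big\},\qquad Q(x)=\min\Big\{1,\frac{\sqrt{d/n}}{x}+\frac{d^{3/2}}{nx^2}\Big\}.$$

In the next two theorems the constants may depend on $\lambda_0$.

**Theorem 3** *Assume (C1) and (C3'). With probability at least $0.95$, the respective estimators satisfy $|\hat\beta-\beta|\le C\sigma Q_+(v)$ under (C2+), and $|\hat\beta-\beta|\le C\sigma Q(v)$ under (C2).*

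**Theorem 4** *Fix any $\boldsymbol\Sigma$ as in (C3'), assume (C1), and let $v\le1/20$ and $\ell=\log(n/v)$.*

*(i) If $d_*\ge C\ell^2$, then $r_+^*\ge c\sigma Q_+(v\ell)$.*

*(ii) If $d\ge C\ell^2$, then $r^*\ge c\sigma Q(v\ell)$.*

Apart from constants, the upper and lower bounds differ by at most $\ell$ in (i) and $\ell^2$ in (ii). With known directions, $d_*$ is thus the effective number of instruments, and the minimum variance weights on the simplex are nearly minimax. With unknown directions, the effective number is $d$ for every such $\boldsymbol\Sigma$.

## 3 Examples

The following cases are analytical. We fix $v\le1/20$, $\sigma$ and $\gamma>0$, let $n\to\infty$, and allow constants to depend on these fixed quantities.

**Case 1. Dense independent instruments.** If $s=d\ge n^\gamma$, then

$$r_+^*\asymp\min\Big\{1,\frac{\sqrt{d/n}}{\log d}\Big\},\qquad r^*\asymp\min\Big\{1,\frac{\sqrt{d/n}}{\log d}+\frac{d^{3/2}}{n\log^2d}\Big\}.$$

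These vanish exactly when $d=o(n\log^2n)$ and $d=o(n^{2/3}\log^{4/3}n)$, respectively. The oracle error is $O(n^{-1/2})$ throughout.

**Case 2. Sparse independent instruments.** Let $s\ge n^\gamma$ and $d\ge s^3$. If $n\ge Cs^2\log d/\log^2s$, both minimax errors have order $\sqrt{s/n}/\log s$. If $n\le cs^2\log d/\log^2s$, both stay bounded away from zero. In particular, $\log d$ may grow like a power of $n$.

**Case 3. The need for nonlinear marginal models.** Let the $Z_k$ be independent and uniform on $[0,1]$, and let $m=1\{\max_kZ_k>1-1/d\}$ with $d\ge2$. Then $\operatorname{Var}m\ge3/16$, but $0\le\operatorname{Cov}(m,Z_k)\le1/(2d)$. The best linear instrument explains a variance of at most $3/d$. It misses the guarantee of Proposition 1 by a factor of order $\log^2d$.

**Case 4. Equicorrelated Gaussian instruments.** This is the instrument design simulated by Chen, Jiang and Li (2023). For a fixed correlation $\rho\in(0,1)$, we have $d_*=d/\{1+(d-1)\rho\}\le1/\rho$. With known directions the error is $O(n^{-1/2})$, however large $d$ is. With unknown directions the minimax error stays bounded away from zero once $d\ge n^{2/3}\log^{4/3}n$.

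## SUPPLEMENTARY MATERIAL

Standard concentration inequalities are used in the forms given by Boucheron et al. (2013).

### S1 Rank scores and proof of Proposition 1

Assume (C2) and (C3). Using the random numbers that break ties, we can write $Z_{ki}=F_k^{-1}(U_{ki})$, where the $U_{ki}$ are independent uniforms with ranks $R_{ki}$. Conditioning on these uniforms in place of the instruments does not change the law of $(X_i,Y_i)$. We regard $m$ and $m_k$ as functions of the uniforms.

The score $\psi(r)$ is the mean of the $r$th order statistic of $N$ standard logistic variables. Hence $\psi$ is increasing, and

$$\psi(N+1-r)=-\psi(r),\qquad \sum_r\psi(r)=0,\qquad \frac1N\sum_r\psi(r)^2\le\frac{\pi^2}3. \tag{3}$$

Let $\mathbf a=E\hat{\mathbf a}$.

**Lemma 1** *For a fixed unit vector $\boldsymbol\omega$, put $h_i=\sum_k\omega_k\psi(R_{ki})$. Then $Eh_i^2\le\pi^2/3$ and $N\operatorname{Var}(\boldsymbol\omega^\top\hat{\mathbf a})\le4\pi^2/3$.*

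*Proof.* The first claim follows from (3) and independence across $k$. For the second, write

$$F=\sum_iX_ih_i=X_1h_1+\sum_k\omega_kT_k,\qquad T_k=\sum_{i\ge2}X_i\psi(R_{ki}).$$

Condition on observations $2,\ldots,N$. Then $T_k$ is a function of $R_{k1}$, and these ranks are independent across $k$.

When $R_{k1}$ rises from $r$ to $r+1$, exactly one other observation falls from rank $r+1$ to $r$. Since $0\le X_i\le1$, it follows that $|T_k(r)-T_k(r')|\le|\psi(r)-\psi(r')|$. So the conditional variance of $T_k$ is at most that of $\psi(R_{k1})$.

The expected conditional variance of $F$ is therefore at most $2\pi^2/3+2\pi^2/3$. The Efron–Stein inequality gives $\operatorname{Var}F\le4\pi^2N/3$. ∎

We use the inequality of Talagrand (1994), as stated in Cordero-Erausquin and Ledoux (2012, equation (1)). For a real function $f$ of independent fair bits, let $D_if$ be the change in $f$ when bit $i$ is flipped. Then

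$$\operatorname{Var}f\le C\sum_i\frac{\|D_if\|_2^2}{1+\log(\|D_if\|_2/\|D_if\|_1)}.$$

Suppose $0\le f\le1$ and put $b_i=\|D_if\|_1$. Then $b_i^2\le\|D_if\|_2^2\le b_i$, and the summand is increasing in $\|D_if\|_2$ on this range. Thus

$$\operatorname{Var}f\le C\sum_i\frac{b_i}{\log(e/b_i)}. \tag{4}$$

**Lemma 2** *We have $a_k=0$ for every irrelevant instrument, and $a_k\ge0$ for all $k$ under (C2+). If $\Lambda\ge1$, then*

$$\|\mathbf a\|_1\ge cvL\qquad\text{or}\qquad\|\mathbf a\|_\infty\ge c(v/s)^{1/8}. \tag{5}$$

*In either case $N\|\mathbf a\|_2^2\ge c\Lambda$.*

*Proof.* Replacing $U_k$ by $1-U_k$ changes only the sign of $a_k$, so we may assume that $m$ is nondecreasing. Given $U_{k1}=u$, the variable $R_{k1}-1$ is binomial with parameters $N-1$ and $u$. The identity $H_j=\int_0^1(1-x^j)/(1-x)\,dx$ gives

$$E\{\psi(R_{k1})\mid U_{k1}=u\}=\sum_{j=1}^{N-1}\frac{u^j-(1-u)^j}{j}.$$

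Integration by parts yields

$$a_k=\int_{(0,1)}G(t)\,dm_k(t),\qquad G(t)=\sum_{j=1}^{N-1}\frac{1-t^{j+1}-(1-t)^{j+1}}{j(j+1)}\ge0 .$$

This proves the first two claims. Let $\bar t=\min(t,1-t)$. When $j\bar t\le1$, the $j$th numerator is at least $(1-\bar t)\{1-(1-\bar t)^j\}\ge j\bar t/4$. Therefore

$$G(t)\ge c\,\bar t\log\min(N,1/\bar t). \tag{6}$$

We now discretize as in Bourgain et al. (1992) and Keller (2011). Put $J=\lceil\log_2(s/v)\rceil$. The assumption $\Lambda\ge1$ gives $s/v\le nL^2\le Cn\sqrt{s/v}$, so $J\le C\log N$.

Let $\tilde m$ be the conditional mean of $m$ given the first $J$ binary digits of each relevant $U_k$. Along a coordinate line, the oscillations of $m$ over the $2^J$ dyadic intervals sum to at most one. The Efron–Stein inequality within each cell gives $E(m-\tilde m)^2\le s2^{-J}/4\le v/4$. Hence $\operatorname{Var}\tilde m\ge3v/4$.

The function $\tilde m$ is nondecreasing in each digit. Let $r_j(u)=\pm1$ encode the $j$th digit of $u$. Then

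$$b_{kj}:=\|D_{kj}\tilde m\|_1=2\int_0^1m_k(u)r_j(u)\,du\le2\int\min(\bar t,2^{-j})\,dm_k(t).$$

By (6),

$$\sum_{j\le J}\min(\bar t,2^{-j})\le\bar t\min\{J,3\log_2(1/\bar t)\}\le CG(t).$$

Thus $\sum_jb_{kj}\le Ca_k$.

If some $b_{kj}\ge(v/s)^{1/8}$, the second alternative in (5) holds. Otherwise every logarithm in (4) is at least $L/8$, and the first alternative holds. The last claim follows from $\|\mathbf a\|_2^2\ge\|\mathbf a\|_1^2/s$ and $(v/s)^{1/4}\ge cv^2L^2/s$. ∎

*Proof of Proposition 1.* By (3) and the Cauchy–Schwarz inequality, $a_k^2\le(\pi^2/3)\operatorname{Var}m_k$. Apply Lemma 2 with $n$ large enough that $\Lambda\ge1$. ∎

### S2 Proof of Theorem 1

Put $\boldsymbol\theta=\sqrt N\mathbf a$, $\hat{\boldsymbol\theta}=\sqrt N\hat{\mathbf a}^{(1)}$ and $A=\|\boldsymbol\theta\|_2^2$. The strength of candidate $j$ is $S_j=\boldsymbol\omega_j^\top\boldsymbol\theta$. Let $S^*=\max_j(S_j-2j)$.

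**Lemma 3** *With probability at least $0.98$, $S^*\ge c\sqrt{\mathcal I(cA)}-C$.*

*Proof.* Let $\mathcal A$ be the set of relevant instruments. By Lemma 1 and Markov's inequality, there is an absolute constant $K$ such that, with probability at least $0.99$,

$$\hat{\boldsymbol\theta}^\top\boldsymbol\theta\ge A-K\sqrt A,\qquad\|\hat{\boldsymbol\theta}\|_2^2\le K(A+d),\qquad\|(\hat{\boldsymbol\theta}-\boldsymbol\theta)_{\mathcal A}\|_2^2\le Ks.$$

If $A\le4K^2$, the lemma is trivial, because $S^*\ge S_0\ge-\sqrt A$ and $\mathcal I(x)\le x$. Otherwise, on this event,

$$S_1\ge c\min(\sqrt A,A/\sqrt d). \tag{7}$$

Let $K_1=\max(256,16K)$. If $A\le K_1s$, then $\mathcal I(A/K_1)\le2\min(A,A^2/d)$, and (7) proves the lemma. It also proves the lemma if $\mathcal I(A/K_1)\le1$.

In the remaining case, put $x=A/s$ and choose $j\ge2$ with $x/32<2^j\le x/16$. Let $\mathbf w=\sqrt N\mathbf w_j$. Thresholding moves each coordinate by at most $2^{j/2}$, so

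$$\|(\mathbf w-\boldsymbol\theta)_{\mathcal A}\|_2\le\sqrt{Ks}+\sqrt{s2^j}\le\sqrt A/2.$$

Therefore $\mathbf w^\top\boldsymbol\theta\ge A/2$ and $\|\mathbf w_{\mathcal A}\|_2^2\le9A/4$.

For $k\notin\mathcal A$, condition on $U_{k1},\ldots,U_{kN}$. The $X_i$ are then independent, lie in $[0,1]$ and have a common mean. By (3) and Hoeffding's inequality, $P(|\hat\theta_k|>u)\le2e^{-u^2/2}$. Hence $Ew_k^2\le Ce^{-2^j/4}\le Ce^{-x/128}$.

Outside a further event of probability $0.01$, we thus have $\|\mathbf w\|_2^2\le C(A+de^{-x/128})$. Since $A\ge s$, this gives $S_j>0$ and

$$S_j^2\ge cA\min\{1,(s/d)e^{x/128}\}\ge c\,\mathcal I(A/K_1).$$

Finally, $\mathcal I(A/K_1)>1$ implies $A(s/d)e^{x/256}>1$. So $S_j^2\ge c\min(A,e^{x/256})\ge cx$. As $j\le\log_2x$, we obtain $2j\le S_j/2+C$, and the lemma follows. ∎

*Proof of Theorem 1.* If $\Lambda<1$, truncation gives the result. Otherwise Lemmas 2 and 3 give

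$$S^*\ge c\sqrt{\mathcal I(c\Lambda)}-C \tag{8}$$

with probability at least $0.98$.

Under (C2+), we claim that (8) holds with $\mathcal I_+$. Since $\mathcal I_+(x)\le\mathcal I(x)+xs/d$, it suffices to show that $S^*\ge c\sqrt{\Lambda s/d}-C$.

Under the first alternative in (5), this follows from $S_0=\sqrt{N/d}\,\|\mathbf a\|_1$. Under the second, $A^2\ge cn^2(v/s)^{1/2}$. Also, $\Lambda\ge1$ gives $n(v/s)^{1/2}\ge(s/v)^{1/2}/L^2\ge cL^2$. Thus $A^2\ge cnL^2\ge c\Lambda s$, and

$$\mathcal I(cA)\ge c\min(A,A^2/d)\ge c\Lambda s/d.$$

Lemma 3 proves the claim.

Now condition on the first part. By Lemma 1, the errors $\zeta_j=\sqrt N\boldsymbol\omega_j^\top\hat{\mathbf a}^{(2)}-S_j$ satisfy

$$P(|\zeta_j|>j+K_2\text{ for some }j)\le14\sum_{j\ge0}(j+K_2)^{-2}\le0.01$$

for a large absolute constant $K_2$. On the complementary event, the definition of $\hat j$ gives $S_{\hat j}\ge S^*-2K_2$.

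Finally, condition on the first two parts. The scores sum to zero, so before truncation

$$\hat\beta-\beta=\frac{N^{-1/2}\sum_ih_i\epsilon_i}{S_{\hat j}+\zeta}, \tag{9}$$

where $h_i$ uses the weights $\boldsymbol\omega_{\hat j}$ and $E\zeta^2\le14$. By (C1) and Lemma 1, the numerator has second moment at most $\sigma^2\pi^2/3$. With probability at least $0.98$, its absolute value is at most $C\sigma$ and $|\zeta|\le C$.

The exceptional probabilities total $0.05$. This proves the bound when $\mathcal I(c\Lambda)$, or $\mathcal I_+(c\Lambda)$, exceeds a large constant. Truncation proves it otherwise. ∎

### S3 A least favorable first stage

Fix the law of $\mathbb Z$ and $v\le1/20$. Write $\|\cdot\|$ for the $L^2$ norm under this law, and let $\mathbb Z'$ be an independent copy of $\mathbb Z$.

Let $\boldsymbol\xi\in\mathbb R^d$ be a random vector with finitely many values, independent of the instruments. We require two properties, where $c_0$ is a sufficiently small absolute constant.

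(A1) The law of $t=\boldsymbol\xi^\top\mathbb Z$ is the same for every value of $\boldsymbol\xi$. For some $\vartheta\le1$, $Ee^{ut}\le e^{\vartheta u^2/2}$ for all real $u$.

(A2) With probability at least $0.99$ over $\boldsymbol\xi$,

$$\Delta(\boldsymbol\xi):=E_{\mathbb Z,\mathbb Z'}\exp\Big\{\sum_k\min(\xi_kZ_k,\xi_kZ_k')\Big\}\le c_0v/n^2.$$

Choose $\nu>0$ so that $\bar f_{\boldsymbol\xi}(z)=1-\exp(-\nu e^{\boldsymbol\xi^\top z})$ has mean $\mu=10v\le1/2$. Since $P(t\ge-2)\ge1-e^{-2}$, we have $\nu\le Cv$. The centered function $g_{\boldsymbol\xi}=\bar f_{\boldsymbol\xi}-\mu$ satisfies

$$\|g_{\boldsymbol\xi}\|^2\le\nu^2E(e^t-1)^2\le Cv^2\vartheta. \tag{10}$$

We next associate an IV model with each function $f:\mathbb R^d\to[0,1]$. Let $\phi(y)=\sigma^{-1}e^{-2|y|/\sigma}$ and $0\le\delta\le\sigma/8$. Then $\phi(y-\delta)/\phi(y)\in[2/3,3/2]$. Consequently

$$\phi_A(y)=\phi(y)+2\mu\{\phi(y)-\phi(y-\delta)\}$$

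is a density lying between $\phi/2$ and $4\phi/3$.

Draw $(W,\epsilon')$ independently of $\mathbb Z$, with $W$ uniform on $[0,1]$. Given $W\le1/4$, let $\epsilon'+\delta$ have density $\phi_A$. Given any $W>1/4$, let $\epsilon'$ have density $\phi$. Set

$$X=1\{W\le1/4+f(\mathbb Z)/2\},\qquad Y=\delta X+\epsilon'.$$

Here $m=1/4+f/2$ and $\beta=\delta$. Also,

$$E\epsilon'^2\le\tfrac38\sigma^2+\tfrac14\big(\tfrac43\sigma^2+2\delta^2\big)\le\sigma^2.$$

Thus (C1) holds with $\alpha=E\epsilon'$.

With $g=f-\mu$, the density of $(X,Y)$ given $\mathbb Z=z$ is

$$\phi(y)\{\pi_x+g(z)u_\delta(x,y)\}, \tag{11}$$

where

$$\pi_1=1-\pi_0=\frac14+\frac\mu2,\qquad u_\delta(1,y)=\frac{\phi(y-\delta)}{2\phi(y)},\qquad u_\delta(0,y)=-\frac12.$$

The expression in braces in (11) is at least $1/8$, and $|u_\delta|\le1$.

Let $\bar P_\delta$ be the law obtained by drawing $\boldsymbol\xi$ and then a sample $\mathcal D$ of size $n$ from (11) with $g=g_{\boldsymbol\xi}$. Define

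$$\mathcal R=\sup_{0\le\delta\le\sigma/8}E_{\bar P_\delta}\big\|E_{\bar P_\delta}(g_{\boldsymbol\xi}\mid\mathcal D)\big\|^2.$$

**Lemma 4** *Assume (A1) and (A2). Consider the above models that satisfy (C2), with $m$ depending only on the nonzero coordinates of some value of $\boldsymbol\xi$, in the directions given by their signs. Their minimax error is at least $c\sigma/\sqrt{1+n\mathcal R}$.*

*Proof. Step 1: a random monotone function.* Take an independent homogeneous Poisson process of rate $\nu$ on $(0,\infty)^d$. Let $f(z)=1$ if the box

$$B(z)=\prod_k(0,e^{\xi_kz_k}]$$

contains a point of the process, and $f(z)=0$ otherwise. This function has the required monotonicity. Given $\boldsymbol\xi$, its mean is $\bar f_{\boldsymbol\xi}$, and

$$\operatorname{Cov}\{f(z),f(z')\}=e^{-\nu|B(z)\cup B(z')|}\big(1-e^{-\nu|B(z)\cap B(z')|}\big)\le\nu|B(z)\cap B(z')|.$$

So $\mu_f=E_{\mathbb Z}f(\mathbb Z)$ has mean $\mu$ and variance at most $\nu\Delta(\boldsymbol\xi)$. By (A2) and Chebyshev's inequality, $|\mu_f-\mu|\le v$ with probability at least $0.98$. On this event,

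$$\operatorname{Var}m=\mu_f(1-\mu_f)/4\ge(5v-v)/4=v.$$

*Step 2: the sample sees only the mean function.* Condition on $\boldsymbol\xi$ and the sampled instruments, and write $B_i=B(\mathbb Z_i)$. For each $i$, replace the Poisson count in $B_i\cap\bigcup_{j\ne i}B_j$ by a fresh independent count with the same mean. The resulting total counts in the $n$ boxes are independent and have the original marginal laws.

They differ from the original counts with probability at most $2\nu\sum_{i\ne j}|B_i\cap B_j|$. This bound has expectation at most $2n^2\nu\Delta(\boldsymbol\xi)$.

Let $P_\delta$ be the law of the sample averaged over $\boldsymbol\xi$ and $f$. Since (11) is affine in $f$, the independent counts produce exactly $\bar P_\delta$. By (A2), the total variation distance between the two sample laws is at most $0.02$.

*Step 3: information about the effect.* The instruments and exposures have the same law under $\bar P_\delta$ and $\bar P_0$. Under $\bar P_0$, the outcomes are independent of them and independently distributed with density $\phi$.

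Under $\bar P_\delta$, the density of $Y_i$ given all instruments, all exposures and $Y_1,\ldots,Y_{i-1}$ is

$$\phi(y)\,\frac{\pi_{X_i}+\hat g_i(\mathbb Z_i)u_\delta(X_i,y)}{\pi_{X_i}+\hat g_i(\mathbb Z_i)u_0(X_i,y)}.$$

Here $\hat g_i$ is the posterior mean of the function $g_{\boldsymbol\xi}$ given $(\mathbb Z_j,X_j)_{j\ne i}$ and $(Y_j)_{j<i}$.

The denominator does not depend on $y$ and is at least $1/4$. Also $|u_\delta-u_0|\le C\delta/\sigma$. The chi-square divergence of this density from $\phi$ is thus at most $C\hat g_i(\mathbb Z_i)^2\delta^2/\sigma^2$.

Since $\mathbb Z_i$ is independent of $\hat g_i$, Jensen's inequality gives $E\hat g_i(\mathbb Z_i)^2=E\|\hat g_i\|^2\le\mathcal R$. By the chain rule, the sample laws satisfy

$$\operatorname{KL}(\bar P_\delta\,\|\,\bar P_0)\le Cn\mathcal R\delta^2/\sigma^2.$$

Choose $\delta=c\sigma/\sqrt{1+n\mathcal R}$ with $c$ small. By Pinsker's inequality, their total variation distance is at most $1/4$.

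Suppose an estimator had error less than $\delta/2$ with probability at least $0.95$ throughout the class. By Steps 1 and 2, the test $1\{\tilde\beta>\delta/2\}$ would have error probability at most $0.09$ under each of $\bar P_0$ and $\bar P_\delta$. These two probabilities must sum to at least $3/4$, a contradiction. ∎

### S4 Proof of Theorem 2

We bound $\mathcal R$ in a form that also covers Gaussian instruments. Suppose that

$$\boldsymbol\xi^\top\mathbb Z=\frac\kappa{\bar s}\sum_{b=1}^{\bar s}\eta_bV_{bJ_b}M_b,\qquad 1\le\kappa^2\le\bar s. \tag{12}$$

The variables $V_{bj}$, for $b\le\bar s$ and $j\le q$, and $M_b$ are mutually independent functions of $\mathbb Z$. Each $V_{bj}$ is a fair sign. Either all $M_b=1$, or each $M_b$ is the absolute value of a standard normal variable.

The parameters $J_b$ and $\eta_b$ are independent and determine $\boldsymbol\xi$. Each $J_b$ is uniform on $\{1,\ldots,q\}$. The $\eta_b$ are either fair signs or all equal to one. Then (A1) holds with $\vartheta=\kappa^2/\bar s$.

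Expanding in the signs gives

$$g_{\boldsymbol\xi}=\sum_{S\subseteq\{1,\ldots,\bar s\}}g_S(M)\chi_S,\qquad\chi_S=\prod_{b\in S}\eta_bV_{bJ_b},$$

where the coefficients $g_S$ do not depend on the parameters. The likelihood ratio calculation below is of the kind used in sparse detection (Ingster et al., 2010).

**Lemma 5** *Put $x=nv^2\kappa^2/\bar s$. With random $\eta_b$,*

$$n\mathcal R\le nEg_\emptyset^2+Cx\min\{1,(e^{Cx/\bar s}-1)/q\}.$$

*With all $\eta_b=1$, the same bound holds with $e^{Cx/\bar s}$ in place of $e^{Cx/\bar s}-1$.*

*Proof.* Let $\mathcal H_b$ denote the parameters outside block $b$, and put

$$\tau_b=E\sum_{j\le q}\big[E(\eta_b1\{J_b=j\}\mid\mathcal D,\mathcal H_b)\big]^2\le1.$$

For $b\in S$, Jensen's inequality gives

$$E\|E(\chi_S\mid\mathcal D)\|^2\le E\|E(\chi_S\mid\mathcal D,\mathcal H_b)\|^2=\tau_b.$$

Terms with different $S$ are orthogonal functions of a fresh instrument vector. Hence

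$$E\|E(g_{\boldsymbol\xi}\mid\mathcal D)\|^2\le Eg_\emptyset^2+\|g_{\boldsymbol\xi}\|^2\max_b\tau_b. \tag{13}$$

Fix $\mathcal H_b$ and write $g_{\boldsymbol\xi}=g^0+\eta_bV_{bJ_b}g^1$, where $g^0$ and $g^1$ do not involve the signs in block $b$. Let $t_{-b}$ be (12) without its $b$th term. Then

$$|g^1|\le\nu e^{t_{-b}}\sinh(\kappa M_b/\bar s),\qquad E(g^1)^2\le Cv^2\kappa^2/\bar s^2.$$

Let $P_*$ be the sample law given by (11) with $g=g^0$. The likelihood ratio of the parameter $(j,\eta)$ against $P_*$ is

$$\mathcal L_{j,\eta}=\prod_{i=1}^n(1+\eta V_{bj,i}w_i),\qquad w=\frac{g^1u_\delta}{\pi_X+g^0u_\delta}.$$

Put $\varrho=E_*w^2$. Since $|w|\le8|g^1|$, we have $n\varrho\le Cx/\bar s$.

Under $P_*$, the signs in block $b$ are independent of $w$. So $E_*\mathcal L_{j,\eta}\mathcal L_{j',\eta'}$ equals $(1+\eta\eta'\varrho)^n$ if $j=j'$, and equals one otherwise.

Let $\bar{\mathcal L}$ be the prior mean of $\mathcal L_{J_b,\eta_b}$. Let $\Gamma_j$ be the prior mean of $\eta_b1\{J_b=j\}\mathcal L_{J_b,\eta_b}$. Given $\mathcal H_b$, the expectation defining $\tau_b$ equals $E_*(\|\Gamma\|_2^2/\bar{\mathcal L})$.

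We have $\|\Gamma\|_2\le\bar{\mathcal L}$. Splitting at $\bar{\mathcal L}=1/2$ and using Chebyshev's inequality gives

$$E_*\frac{\|\Gamma\|_2^2}{\bar{\mathcal L}}\le2E_*\|\Gamma\|_2^2+2\operatorname{Var}_*\bar{\mathcal L}.$$

With random $\eta_b$,

$$E_*\|\Gamma\|_2^2=\frac{(1+\varrho)^n-(1-\varrho)^n}{2q},\qquad\operatorname{Var}_*\bar{\mathcal L}=\frac{(1+\varrho)^n+(1-\varrho)^n-2}{2q}.$$

Thus $\tau_b\le2(e^{Cx/\bar s}-1)/q$. With $\eta_b=1$, both moments are at most $(1+\varrho)^n/q$, so $\tau_b\le4e^{Cx/\bar s}/q$. These bounds are uniform in $\delta$. Combine them with (10) and (13). ∎

*Proof of Theorem 2.* Let $\mathbb Z$ be uniform on $\{-1,1\}^d$. Form $\bar s=s$ disjoint blocks of $q=\lfloor d/s\rfloor\ge d/(2s)$ instruments. Let $V_{bj}$ be the $j$th instrument in block $b$, and set $M_b=1$.

In each block, $\boldsymbol\xi$ has the single nonzero entry $\kappa\eta_b/s$, at position $J_b$. Use random $\eta_b$ for (C2), and $\eta_b=1$ for (C2+).

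The minimum of two independent fair signs has mean $-1/2$. Hoeffding's lemma therefore gives

$$\Delta(\boldsymbol\xi)\le\exp\{-\kappa/2+\kappa^2/(2s)\}.$$

Take $\kappa$ to be a sufficiently large absolute multiple of $\ell$. The assumption on $s$ ensures $\kappa^2\le s$, so (A1) and (A2) hold. Here $g_\emptyset=0$, and Lemmas 4 and 5 complete the proof. ∎

### S5 Proofs of Theorems 3 and 4

Constants in this section may depend on $\lambda_0$.

*Proof of Theorem 3.* Let $\mathbf b=\boldsymbol\Sigma^{-1}E\{\mathbb Zm(\mathbb Z)\}$. For smooth $m$, Gaussian integration by parts gives $\mathbf b=E\nabla m$. Thus $b_k$ is zero or has the sign of the $k$th direction, and $\|\mathbf b\|_1=E\|\nabla m\|_1$.

The Gaussian $L^1$ Poincaré inequality (Pisier, 1986) states that

$$E|m-Em|\le\sqrt{\pi/2}\;E\|\boldsymbol\Sigma^{1/2}\nabla m\|_2.$$

We have $\|\boldsymbol\Sigma^{1/2}\mathbf x\|_2\le\|\mathbf x\|_1$, since $\boldsymbol\Sigma$ has unit diagonal. Also $\operatorname{Var}m\le E|m-Em|/2$, since $0\le m\le1$. Hence $\|\mathbf b\|_1\ge\operatorname{Var}m$.

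Convolution with a narrow Gaussian kernel preserves monotonicity and converges in $L^2$. These conclusions therefore extend to every $m$ in (C2).

Let $h(\mathbb Z)$ be a centered instrument of variance one, chosen independently of the third part, and put $S=\sqrt NE(hX)$. Then (9) holds with $h_i-\bar h$ in the numerator and $S$ in place of $S_{\hat j}$. The numerator has second moment at most $\sigma^2$, and $E\zeta^2\le4$. So for $S>0$, the truncated estimate has error at most $C\sigma\min(1,1/S)$ with probability at least $0.98$.

Under (C2+), optimality of $\mathbf p$ implies $(\boldsymbol\Sigma\mathbf p)_k\ge1/d_*$ for every $k$. For $h=\sqrt{d_*}\,\mathbf p^\top\mathbb Z$, we obtain

$$S=\sqrt{Nd_*}\,\mathbf p^\top\boldsymbol\Sigma\mathbf b\ge v\sqrt{N/d_*}.$$

Under (C2), the vector $\hat{\boldsymbol\theta}=\sqrt N\boldsymbol\Sigma^{-1/2}\tilde{\mathbf a}$ has covariance at most the identity. Its mean is $\boldsymbol\theta=\sqrt N\boldsymbol\Sigma^{1/2}\mathbf b$, and $A=\|\boldsymbol\theta\|_2^2\ge N\lambda_0v^2/d$.

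The normalized instrument has $S=\hat{\boldsymbol\theta}^\top\boldsymbol\theta/\|\hat{\boldsymbol\theta}\|_2$. When $A\ge C$, the argument for (7) gives $S\ge c\min(\sqrt A,A/\sqrt d)$ with probability at least $0.99$. When $A<C$, truncation suffices. ∎

*Proof of Theorem 4.* Fix a vector $\boldsymbol\xi$ with $\boldsymbol\xi^\top\boldsymbol\Sigma\boldsymbol\xi\le1$. We have

$$\sum_k\min(\xi_kZ_k,\xi_kZ_k')=\tfrac12\boldsymbol\xi^\top(\mathbb Z+\mathbb Z')-F,\qquad F=\tfrac12\sum_k|\xi_k||Z_k-Z_k'|.$$

The two terms are independent, and the exponential of the first has mean at most $e^{1/4}$.

Represent $\mathbb Z-\mathbb Z'$ as $\sqrt{2\lambda_0}\,\mathbf G+\mathbf G'$, with $\mathbf G$ standard normal and independent of $\mathbf G'$. Given $\mathbf G'$, the mean of $F$ is at least $\sqrt{\lambda_0}\|\boldsymbol\xi\|_1/2$. Its squared Lipschitz constant in $\mathbf G$ is at most $\lambda_0\|\boldsymbol\xi\|_2^2/2\le1/2$. Gaussian concentration gives

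$$\Delta(\boldsymbol\xi)\le\exp\{1/2-\sqrt{\lambda_0}\|\boldsymbol\xi\|_1/2\}. \tag{14}$$

Take $\kappa$ to be a multiple of $\ell$ large enough that (14) is at most $c_0v/n^2$ whenever $\|\boldsymbol\xi\|_1\ge\kappa/4$.

(i) Use the nonrandom vector $\boldsymbol\xi=\kappa\mathbf p$. Then (A1) holds with $\vartheta=\kappa^2/d_*\le1$, and (A2) follows from (14). By (10), $\mathcal R\le Cv^2\kappa^2/d_*$. Apply Lemma 4.

(ii) Since $\operatorname{tr}\boldsymbol\Sigma=d$, there are $\bar s=\lceil d/2\rceil$ orthonormal eigenvectors $\mathbf u_b$ with eigenvalues $\lambda_b\le2$. With independent fair signs $\eta_b$, set

$$\boldsymbol\xi=\frac\kappa{\bar s}\sum_b\eta_b\lambda_b^{-1/2}\mathbf u_b.$$

The variables $\lambda_b^{-1/2}\mathbf u_b^\top\mathbb Z$ are independent standard normals. Taking their signs and absolute values gives (12) with $q=1$. The assumption on $d$ ensures $\kappa^2\le\bar s$.

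Let $P_{kk}=\sum_bu_{bk}^2\le1$, so that $\sum_kP_{kk}=\bar s$. Khintchine's inequality gives

$$E|\xi_k|\ge(E\xi_k^2/2)^{1/2}\ge\kappa P_{kk}/(2\bar s).$$

Hence $E\|\boldsymbol\xi\|_1\ge\kappa/2$.

As a function of $(\eta_b)$, $\|\boldsymbol\xi\|_1$ is convex with Lipschitz constant at most $(\kappa/\bar s)\sqrt{d/\lambda_0}$. The convex Poincaré inequality bounds its variance by four times the square of this constant, and so by $16\kappa^2/(\lambda_0d)$. Since $d\ge C\ell^2$, we have $\|\boldsymbol\xi\|_1\ge\kappa/4$ with probability at least $0.99$. This verifies (A2).

It remains to bound $Eg_\emptyset^2=E\langle g_{\boldsymbol\xi},g_{\boldsymbol\xi'}\rangle$, where $\boldsymbol\xi'$ is an independent copy of $\boldsymbol\xi$. Given these vectors, the two Gaussian indices have correlation $\rho=\bar s^{-1}\sum_b\eta_b\eta_b'$.

The Hermite expansion writes the inner product as $\sum_{j\ge1}c_j^2\rho^j$, where $\sum_jc_j^2=\|g_{\boldsymbol\xi}\|^2$. Odd moments of $\rho$ vanish, and its positive even moments are at most $1/\bar s$. By (10), $nEg_\emptyset^2\le Cx/\bar s$, where $x=nv^2\kappa^2/\bar s$.

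Lemma 5 now gives

$$n\mathcal R\le Cx/\bar s+C\min(x,x^2/\bar s)\le C\{1+\min(x,x^2/d)\}.$$

Lemma 4 yields $r^*\ge c\sigma Q(v\ell)$. ∎
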